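# On the rate of relaxation for evolution inclusions associated with convex subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well step controls with $N$ pieces approximate the trajectories of a convexified subdifferential control system, when the control set is fixed and the perturbation is bounded and Lipschitz in time and state. The error is $O(N^{-1/2})$, and this order cannot be improved even in $\mathbf R^2$. We then consider symmetric second order parabolic inclusions with a maximal monotone term and coefficients Lipschitz in time, posed in $L^2$ of an $n$-dimensional domain. The best order is $N^{-3/4}$ for $n=1$ and $N^{-1/2}$ for $n\ge2$. For finite control sets the answer changes only when $n=2$, where it becomes $(N\log N)^{-1/2}$. The parabolic lower bounds come from the heat equation with an obstacle.

*Keywords:* Convex subdifferential, relaxation theorem, number of switchings, obstacle problem, capacity, partial colouring

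*Classification:* 34G25, 49J45, 35K85

## 1. Introduction.

This paper concerns control systems in a Hilbert space $H$ of the form

$$(*)\qquad\left\{\begin{array}{l}-\dot x(t)\in\partial\phi(t,x(t))+g(t,x(t),u(t))\ \text{ a.e. on }T=[0,b]\\ x(0)=x_0,\quad u(t)\in U\end{array}\right\}$$

with $\phi(t,\cdot)$ convex. In the convexified system $(*)_c$, the term $g(t,x,u)$ is replaced by $\overline{\rm conv}\,g(t,x,U)$. Papageorgiou [14, Theorems 5.1 and 5.2] proved that the trajectories of $(*)$ are dense among those of $(*)_c$. His model operator, on a domain $Z\subset\mathbf R^n$ and with $\beta$ maximal monotone, is the one in

$$(**)\qquad \partial_tx-\sum_{i,j=1}^n\partial_j\big(a_{ij}(t,z)\partial_ix\big)+\beta(x)+g(t,x,u)\ni0,\qquad x|_{\partial Z}=0 .$$

His proof uses compactness and gives no rate. We determine how far the theorem can be made quantitative. Let $E_N$ be the largest distance in $C(T,H)$ from a trajectory of $(*)_c$ to the trajectories generated by step controls with at most $N$ pieces. The switching times are free.

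The density theorem has since been extended in several directions, for example by Tolstonogov [18] and Makhlouf–Azzam-Laouir–Castaing [11]. Rates have been studied mainly in mixed-integer control. For finitely many modes, Sager–Bock–Diehl [15] obtained the order $1/N$ for ordinary differential equations, and Hante–Sager [7] obtained it for semilinear evolution equations under a regularity hypothesis; see also Kirches–Manns–Ulbrich [8]. Square root upper estimates occur in Tanaka [17] for reflection in a convex set and in Grammel [6] for the Euler scheme of a nonconvex inclusion. We know of no earlier determination of the best order for $(*)$ or $(**)$.

We assume that $U$ is fixed and that $g$ is bounded and Lipschitz in $(t,x)$. A classical argument then gives $E_N=O(N^{-1/2})$ for $(*)$, and we show that this is optimal in $\mathbf R^2$ with two control values. Our main result concerns $(**)$ in $H=L^2(Z)$, under hypothesis $H(a)$ of Section 4. The orders of $E_N$ are as follows.

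| Control set | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| arbitrary | $N^{-3/4}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| finite | $N^{-3/4}$ | $(N\log N)^{-1/2}$ | $N^{-1/2}$ |
| finite, acting additively through $L^p(Z)$, $2\le p<\infty$ | $N^{-1+1/(2p)}$ | $N^{-1+1/p}(\log N)^{-1/p}$ | $N^{-1+1/p}$ |

Each entry is an upper bound (Theorems 3.1, 5.4 and 6.3), and none can be replaced by a sequence of smaller order (Theorem 4.3). The lower bounds hold against every choice of switching times, for autonomous systems that satisfy the hypotheses of [14, Theorem 5.2]. The dimension enters through the capacity of small balls, as in the work of Cioranescu–Murat [4] on perforated domains. We close with an optimal control example.

## 2. Preliminaries.

Let $H$ be a separable real Hilbert space with norm $\|\cdot\|$, and let $\|\cdot\|_C$ be the norm of $C(T,H)$. The weak norm of $\psi\in L^1(T,H)$ is $|\psi|_w=\sup_{s\le t}\|\int_s^t\psi\|$. Positive constants $c,C$ may depend on the data, but not on $N$, the time step or the trajectory. We write $X\asymp Y$ if $cY\le X\le CY$. Our standing hypotheses are these.

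$\underline{H(\phi)}$: Each $\phi(t,\cdot)$ is proper, convex and l.s.c. For every $f\in L^2(T,H)$, the problem $-\dot x\in\partial\phi(t,x)+f$, $x(0)=x_0$, has a solution $P(f)\in W^{1,2}(T,H)$, and $P$ maps bounded sets to bounded sets.

By Yotsutani [19], this holds under the hypothesis on $\phi$ used in [14], if $x_0\in\operatorname{dom}\phi(0,\cdot)$. We do not need $\phi$ to be of compact type.

$\underline{H(g)}$: $U$ is a nonempty set and $g:T\times H\times U\to H$ satisfies

1. $\|g(t,x,u)\|\le M$,
2. $\|g(t,x,u)-g(s,y,u)\|\le k(|t-s|+\|x-y\|)$.

Monotonicity of the subdifferential gives

$$\|P(f)(t)-P(f')(t)\|\le\int_0^t\|f-f'\|\,ds.\tag{2.1}$$

An *$N$-step control* is a map $u:T\to U$ that is constant on each member of a partition of $T$ into at most $N$ intervals. By (2.1) and the contraction principle it generates a unique trajectory $x_u$, and $x_u(t)$ depends only on $u|_{[0,t)}$. Let $S_c(x_0)$ be the set of all $y=P(f)$ with $f(t)\in\overline{\rm conv}\,g(t,y(t),U)$ a.e. Then

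$$E_N=\sup_{y\in S_c(x_0)}\ \inf\{\|x_u-y\|_C:\ u\text{ is an }N\text{-step control}\}.$$

Note that $E_N\le2Mb$. When $y\in S_c(x_0)$ is fixed, we put $f_u(t)=g(t,y(t),u(t))$. From (2.1) and Gronwall's inequality,

$$(1+kb)^{-1}\|P(f_u)-y\|_C\le\|x_u-y\|_C\le e^{kb}\|P(f_u)-y\|_C.\tag{2.2}$$

## 3. General subdifferentials.

The general upper bound follows from the extremal shift method of Krasovskii–Subbotin [9].

**Theorem 3.1.** *If hypotheses $H(\phi)$, $H(g)$ hold, then $E_N\le CN^{-1/2}$.*

PROOF: Let $y=P(f)\in S_c(x_0)$, $h=b/N$ and $t_i=ih$. We construct $u$, $x=x_u$ and $e=x-y$ step by step. On $[t_i,t_{i+1})$ use a value $u_i$ that minimizes $(g(t_i,y(t_i),\cdot),e(t_i))$ over $U$ to within $h$.

Put $\sigma_i=\int_{t_i}^{t_{i+1}}(1+\|\dot x\|+\|\dot y\|)$. Then $\sum\sigma_i\le C$ by $H(\phi)$. For a.e. $t\in[t_i,t_{i+1}]$,

$$(g(t,y(t),u_i)-f(t),e(t_i))\le h+2k\sigma_i\|e(t_i)\|.$$

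Also $\|e(t)-e(t_i)\|\le\sigma_i$, $\|e\|_C\le2Mb$ and $h\le\sigma_i$. So by monotonicity

$$\tfrac12\tfrac d{dt}\|e\|^2\le(g(t,x,u_i)-f,e)\le k\|e\|^2+C\sigma_i .$$

Gronwall's inequality gives $\|e\|_C^2\le Ch\sum\sigma_i\le Ch$. ∎

**Theorem 3.2.** *If $0<\varepsilon_N\to0$, then there is a Lipschitz convex function $\phi$ on $\mathbf R^2$ such that the system*

$$-\dot x\in\partial\phi(x)+(u,0),\qquad u\in\{-1,1\},\qquad x(0)=0$$

*has $E_N\ge\varepsilon_NN^{-1/2}$ for infinitely many $N$.*

PROOF: Let $c_i=2^{-i-1}$ for $i\ge1$. Choose $N_1<N_2<\dots$ with $\varepsilon_{N_i}\le bc_i/2$, put $\theta_i=N_i^{-1/2}$ and define

$$\phi(x)=\sum_ic_i\,(|x_1|-\theta_ix_2)^+ .$$

Then $0\in S_c(0)$. Every $\xi\in\partial\phi(x)$ has $|\xi_1|\le1/2$ and $\xi_2\le0$. If $|x_1|>\theta_ix_2$, then $\xi_2\le-c_i\theta_i$.

Let $x$ be generated by an $N_i$-step control and put $d=x_2(b)$. As $x_2$ is nondecreasing, $0\le x_2\le d$. On each piece $x_1$ is monotone with speed at least $1/2$, so the set $\{t:|x_1(t)|\le\theta_id\}$ has measure at most $4N_i\theta_id$. Outside this set $\dot x_2\ge c_i\theta_i$. Hence

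$$d\ge c_i\theta_i(b-4N_i\theta_id)\ge bc_i\theta_i-d,$$

which gives $d\ge\varepsilon_{N_i}N_i^{-1/2}$. ∎

## 4. Lower bounds for the obstacle problem.

From now on $Z\subset\mathbf R^n$ is a bounded domain with smooth boundary and $H=L^2(Z)$.

$\underline{H(a)}$:

1. The matrix $(a_{ij}(t,z))$ is real, symmetric, bounded, measurable and uniformly elliptic, and it is Lipschitz in $t$ uniformly in $z$.
2. $\beta=\partial j$, where $j:\mathbf R\to[0,\infty]$ is convex and l.s.c., with $j(0)=0$.
3. $x_0\in H^1_0(Z)$ and $j(x_0)\in L^1(Z)$.

Let $a(t;x,y)=\sum\int_Za_{ij}\,\partial_ix\,\partial_jy$, and let $A(t)$ be the associated selfadjoint Dirichlet operator. Put $\phi(t,x)=\frac12a(t;x,x)+\int_Zj(x)$ on $H_0^1(Z)$ and $+\infty$ elsewhere. This function satisfies $H(\phi)$ (see [14, Section 6]). Moreover

$$\partial\phi(t,x)=\{A(t)x+\xi:\ \xi\in H,\ \xi\in\beta(x)\text{ a.e.}\},$$

with domain contained in $D(A(t))$. This follows from [3, Théorème 4.4], since the Yosida approximations satisfy $(A(t)x,\beta_\lambda(x))\ge0$. So $(**)$ is a case of $(*)$.

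For real $N>0$ and $2\le p<\infty$ set

$$\gamma_n(N)=\begin{cases}N^{1/2},&n=1,\\ N/\log(2+N),&n=2,\\ N,&n\ge3,\end{cases}\qquad\qquad\omega_{n,p}(N)=\frac{\gamma_n(N)^{1/p}}N .$$

Our examples are obstacle problems with $U\subset H$ and $g(t,x,u)=-u$:

$$\partial_tx-\Delta x+\partial\delta_{[0,\infty)}(x)\ni u(t),\qquad x|_{\partial Z}=0,\qquad x(0)=0.\tag{4.1}$$

Here $\delta_{[0,\infty)}$ is the indicator function of convex analysis.

Let $D$ be an open cube. A *supersolution on $D$ for $u$* is a nonnegative $x\in W^{1,2}(T,L^2(D))$ such that $x(t)\in H^2(D)$ and $\partial_tx-\Delta x\ge u(t)$ in $D$ for a.e. $t$. Trajectories of (4.1) are supersolutions on every cube in $Z$. We use the comparison principle in its usual weak form: to prove $\underline x\le x$, one tests the difference of the two inequalities with $(\underline x-x)^+$.

The first lemma uses an oscillating test function of the kind found in [4].

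**Lemma 4.1.** *If $D$ is a cube and $2\le p<\infty$, then for every large $N$ there is $q\in L^p(D)$ with $\|q\|_p=1$ and the following property. Every supersolution on $D$ for an $N$-step control with values in $\{q,-q\}$ satisfies*

$$\int_Dx(b,z)\,dz\ge c\,\omega_{n,p}(N),$$

*where $c$ depends only on $D,b,n,p$.*

PROOF: *The function $q$.* Fix $\zeta\in C^2_c(D)$ with $0\le\zeta\le1$, $\zeta=1$ on a smaller cube $D'$, and $\Delta\zeta\ge-C\zeta$. One can take a product of cutoffs of one variable, each positive inside its support and convex near the endpoints. Put

$$h=\frac b{2N},\qquad r=\sqrt h,\qquad R=c_0N^{-1/2}\gamma_n(N)^{1/n}.$$

If $c_0$ is small and $N$ is large, then $r\le R/4$, and $D'$ contains $m\ge2$ disjoint balls $B(z_i,R)$ with $m\asymp R^{-n}$. Define

$$q=\lambda\sum_{i=1}^m(-1)^i\,1_{B(z_i,r)},$$

with $\lambda>0$ chosen so that $\|q\|_p=1$. Since $mr^n\asymp1/\gamma_n(N)$, we have $\lambda h\asymp\omega_{n,p}(N)$.

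*The test function.* Let $\eta_0=0$ on $[0,r]$ and

$$\eta_0'(s)=\kappa\, s^{1-n}\min\{1,\,2-2s/R\}\quad(r<s<R),$$

where $\kappa$ is fixed by $\eta_0(R)=1$. Then $1/\kappa$ is comparable to $1$, $\log N$ and $r^{2-n}$ for $n=1$, $n=2$ and $n\ge3$ respectively. In all cases $\kappa\asymp R^n\asymp1/m$. Since $r\le R/4$, we also have $\eta_0\ge1/2$ on $[R/2,R]$.

Let $\eta(z)=\eta_0(|z-z_i|)$ in $B(z_i,R)$ and $\eta=\zeta$ elsewhere. This function is $C^1$ across the outer spheres and harmonic for $r<|z-z_i|<R/2$. For $R/2<|z-z_i|<R$ it satisfies $\Delta\eta\ge-C\kappa R^{-n}\ge-C\eta$. So, as measures,

$$\Delta\eta\ge\nu-C\eta,$$

where $\nu$ is uniform on each sphere $|z-z_i|=r$ and gives it a mass comparable to $1/m$.

Put $J(t)=\int_Dx(t)\eta$. Since $q\eta=0$ and $x\ge0$, we get $\dot J\ge\int x\,d\nu-CJ$. Therefore

$$\int_Dx(b)\ge J(b)\ge e^{-Cb}\int_0^b\!\!\int x(t)\,d\nu\,dt.\tag{4.2}$$

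*The values on the spheres.* The times $t\geq h$ for which $u$ is constant on $[t-h,t]$ form a set of measure at least $b-Nh=b/2$. Fix such a $t$. For at least $m/3$ indices $i$, the source in $(t-h,t)\times B(z_i,2r)$ equals $\lambda1_{B(z_i,r)}$.

Let $\Theta$ solve the heat equation in $B(0,2)$ with source $1_{B(0,1)}$ and zero initial and boundary data. Since $x\ge0$, comparison gives, for these $i$,

$$x(t,z)\ge\lambda h\,\Theta\big(1,(z-z_i)/r\big)\quad\text{in }B(z_i,2r).$$

The function $\Theta(1,\cdot)$ is a positive constant on the unit sphere. Hence $\int x(t)\,d\nu\ge c\lambda h$ for almost all such $t$, and (4.2) finishes the proof. ∎

In the plane, a large control set removes the logarithm.

**Lemma 4.2.** *If $n=2$ and $D$ is a square, then for every large $N$ there is a finite subset $U_N$ of the unit ball of $L^2(D)$, with sum zero, and with the following property. Every supersolution on $D$ for an $N$-step control with values in $U_N$ satisfies $\int_Dx(b)\ge cN^{-1/2}$, where $c$ depends only on $D$ and $b$.*

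PROOF: Let $h=b/N$, and let $\delta\in(0,1)$ be a constant to be fixed below. Divide $D$ into $m$ equal squares $Q$ of side $r$, where $\delta h/4\le r^2\le\delta h$. Put $\kappa=r/|D|$ and let $U_N$ consist of the functions $\kappa(1_D-m1_Q)$. Their norms are at most $1$ and their sum is zero.

Suppose the control uses the square $Q_i$ on $(t_{i-1},t_i)$, and put $\Sigma=\bigcup_i(t_{i-1},t_i)\times Q_i$. Let $W\ge0$ be the heat potential in $\mathbf R\times\mathbf R^2$ of

$$\frac{C_0}{r^2\log(1/\delta)}\sum_i1_{(t_{i-1}-h,\,t_i)\times Q_i},\qquad C_0=4\pi\sqrt e .$$

On $\Sigma$ we have

$$W\ge\frac{C_0}{r^2\log(1/\delta)}\int_{r^2}^h\frac{r^2}{4\pi s}\,e^{-r^2/(2s)}\,ds\ge1 .$$

The total mass of the source gives $\int_{\mathbf R^2}W(b)\le2bC_0/\log(1/\delta)$.

Let $\Theta$ solve the heat equation in $D$ with source $1$ and zero data, so that $0\le\Theta\le b$. The function $\underline x=\kappa(\Theta-bW)$ is nonpositive on $\Sigma$ and on the parabolic boundary of $T\times D$. Thus $(\underline x-x)^+$ vanishes there. Off $\Sigma$,

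$$(\partial_t-\Delta)\underline x\le\kappa\le(\partial_t-\Delta)x .$$

Testing with $(\underline x-x)^+$ gives $\underline x\le x$. Consequently

$$\int_Dx(b)\ge\kappa\Big(\int_D\Theta(b)-\frac{2b^2C_0}{\log(1/\delta)}\Big).$$

Fix $\delta$ so that the bracket is positive, and note that $\kappa\asymp N^{-1/2}$. ∎

**Theorem 4.3.** *Let $0<\varepsilon_N\to0$.*

(a) *If $n\ge1$ and $2\le p<\infty$, then there is $q\in L^p(Z)$ such that (4.1) with $U=\{q,-q\}$ has $E_N\ge\varepsilon_N\,\omega_{n,p}(N)$ for infinitely many $N$.*

(b) *If $n=2$, then there is a compact $U\subset L^2(Z)$ such that (4.1) has $E_N\ge\varepsilon_NN^{-1/2}$ for infinitely many $N$.*

PROOF: (a) Take disjoint cubes $D_i\subset Z$, and let $c_i$ be their constants in Lemma 4.1. Choose $N_1<N_2<\dots$ so large that the lemma applies and $|Z|^{1/2}\varepsilon_{N_i}\le2^{-i}c_i$. Let $q_i$ be the corresponding functions, extended by zero, and put $q=\sum2^{-i}q_i$.

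We have $0\in S_c(0)$. If $u$ is an $N_i$-step control, the lemma applies to $2^ix_u$ on $D_i$. Hence

$$\|x_u(b)\|\ge|Z|^{-1/2}2^{-i}c_i\,\omega_{n,p}(N_i)\ge\varepsilon_{N_i}\omega_{n,p}(N_i).$$

(b) Argue in the same way with the sets $U_{N_i}\subset L^2(D_i)$ of Lemma 4.2, and take $U=\{\sum2^{-i}q_i:q_i\in U_{N_i}\}$. This set is compact, and $0\in\overline{\rm conv}\,U$. ∎

## 5. Finite control sets.

We now prove the upper bounds that match Theorem 4.3(a). The first lemma reduces the problem to finding a time independent majorant for a solution of the linear equation.

**Lemma 5.1.** *Assume $H(a)$. Let $f,\psi,r\in L^\infty(T,H)$, and let $w\in W^{1,2}(T,H)$ be a strong solution of $\dot w+A(t)w=\psi+r$, $w(0)=0$. If $V\in H^1(Z)$ and $|w(t)|\le V$ a.e. in $Z$ for all $t$, then*

$$\|P(f)-P(f+\psi)\|_C\le C\big(\|V\|_{H^1}+\|r\|_{L^\infty(T,H)}\big).$$

PROOF: The difference $e=P(f)-P(f+\psi)$ satisfies $\dot e+A(t)e+\xi=\psi$, with $\xi\ge0$ where $e>0$. Let $v=(e-w-V)^+$, which lies in $H^1_0(Z)$ for a.e. $t$. Where $v>0$ we have $e>w+V\ge0$, so $\xi v\ge0$. Testing the equation for $e-w$ with $v$ gives

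$$\tfrac12\tfrac d{dt}\|v\|^2\le-a(t;v,v)-a(t;V,v)-(r,v)\le\tfrac14a(t;V,V)+\|r\|\,\|v\| .$$

Since $v(0)=0$, the asserted bound holds for $\|v\|_C$. Now $e^+\le v+2V$, and $e^-$ is treated symmetrically. ∎

Next we freeze the coefficients. Extend $\psi\in L^\infty(T,H)$ by zero to negative times and let $\Psi(t)=\int_0^t\psi$. For $\tau\in T$ and $t\le b$ put

$$\begin{aligned}v(\tau,t)&=\int_0^be^{-sA(\tau)}\psi(t-s)\,ds\\&=e^{-bA(\tau)}\Psi(t)+\int_0^bA(\tau)e^{-sA(\tau)}\big[\Psi(t)-\Psi(t-s)\big]ds.\end{aligned}\tag{5.1}$$

The second line is an integration by parts.

**Lemma 5.2.** *Assume $H(a)$. Let $f\in L^\infty(T,H)$, $0<h\le b$, $\|\psi(t)\|\le K$ a.e. and $|\psi|_w\le Kh$. If $V\in H^1(Z)$ and $|v(\tau,t)|\le V$ for all $\tau,t\in T$, then*

$$\|P(f)-P(f+\psi)\|_C\le C\big(\|V\|_{H^1}+Kh\log(2+1/h)\big).$$

PROOF: Averaging $\psi$ over earlier times preserves the hypotheses. So by (2.1) we may assume that $\psi$ is smooth and vanishes for $t\le0$.

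For $\arg\lambda=\pm\pi/4$ let $R_\tau=(\lambda-A(\tau))^{-1}$. The spectral theorem and Poincaré's inequality give $\|\nabla R_\tau\xi\|\le C(1+|\lambda|)^{-1/2}\|\xi\|$, and the same for $R_\tau^*$. We also have

$$((R_\tau-R_{\tau'})\xi,\eta)=a(\tau;R_{\tau'}\xi,R_\tau^*\eta)-a(\tau';R_{\tau'}\xi,R_\tau^*\eta).$$

Thus $\|R_\tau-R_{\tau'}\|\le C|\tau-\tau'|/(1+|\lambda|)$. By Cauchy's formula, $e^{-bA(\tau)}$ and $A(\tau)e^{-sA(\tau)}$ are Lipschitz in $\tau$ in operator norm, with constants $C$ and $C/s$. Since $\|\Psi(t)-\Psi(t-s)\|\le K\min(s,h)$, formula (5.1) yields

$$\|v(\tau,t)-v(\tau',t)\|\le CKh\log(2+1/h)\,|\tau-\tau'|.$$

For fixed $\tau$, the function $v(\tau,\cdot)$ is a classical solution of $\partial_tv+A(\tau)v=\psi$, and $\partial_tv$ is bounded uniformly in $\tau$. Hence $w(t)=v(t,t)$ is Lipschitz and satisfies $\dot w+A(t)w=\psi+r$ with $\|r(t)\|\le CKh\log(2+1/h)$. Apply Lemma 5.1. ∎

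We use the Gaussian bounds for the Dirichlet heat kernel and its time derivative (Davies [5, Chapter 3], Ouhabaz [13, Chapter 6]). With $G_s(z)=s^{-n/2}e^{-c|z|^2/s}$, they state that

$$|e^{-sA(\tau)}\xi|+s\,|A(\tau)e^{-sA(\tau)}\xi|\le C\,G_s*|\xi|.\tag{5.2}$$

Here $\xi$ is extended by zero, and $c,C$ depend only on $n$ and the ellipticity bounds.

**Lemma 5.3.** *If $2\le p<\infty$, $0\le\rho\in L^p(Z)$ and $0<s\le b$, then there is $V_s\in H^1(Z)$ with $V_s\ge G_s*\rho$ on $Z$ and $\|V_s\|_{H^1}\le C\gamma_n(1/s)^{1/p}\|\rho\|_p$.*

PROOF: Assume $\rho\ne0$. Cover $Z$ by finitely many cubes $Q$ of a grid of side $\sqrt s$, and let $M_Q=\sup_QG_s*\rho$. Hölder's inequality gives $(G_s*\rho)^p\le C\,G_s*\rho^p$. Also $\sum_Q\sup_{z\in Q}G_s(z-z')\le Cs^{-n/2}$ for every $z'$. Therefore

$$\sum_QM_Q^p\le Cs^{-n/2}\|\rho\|_p^p .$$

There are nonnegative $\chi_Q\in H^1(\mathbf R^n)$, equal to $1$ on $Q$, with $\|\chi_Q\|_{H^1}^2\le Cs^{n/2}\gamma_n(1/s)$. Indeed, take a cutoff at unit scale if $n=1$, a truncated logarithm if $n=2$, and a cutoff at scale $\sqrt s$ if $n\ge3$.

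Put $\lambda=\gamma_n(1/s)^{1/p}\|\rho\|_p$ and

$$V_s=\lambda+\max_{M_Q>\lambda}M_Q\chi_Q,$$

an empty maximum being zero. Then $V_s\ge G_s*\rho$ on $Z$. The squared $H^1$ norm of the maximum is at most

$$\sum_{M_Q>\lambda}M_Q^2\|\chi_Q\|_{H^1}^2\le C\lambda^{2-p}\gamma_n(1/s)\|\rho\|_p^p=C\lambda^2.\qquad∎$$

**Theorem 5.4.** *If hypotheses $H(a)$, $H(g)$ hold and $U$ is finite, then $E_N\le C\omega_{n,2}(N)$. If in addition $g(t,x,u)=g_0(t,x)+q_u$ with $q_u\in L^p(Z)$ and $2\le p<\infty$, then $E_N\le C\omega_{n,p}(N)$.*

PROOF: Let $U=\{1,\dots,m\}$, $N\ge m$ and $y=P(f)\in S_c(x_0)$. The functions $g_i(t)=g(t,y(t),i)$ are bounded in $W^{1,2}(T,H)$, uniformly in $y$. By measurable selection (see [1]), $f=\sum\alpha_ig_i$ with measurable $\alpha_i\ge0$ and $\sum\alpha_i=1$.

Divide $T$ into $\lfloor N/m\rfloor$ intervals $I$ of equal length $h\asymp1/N$. In each $I$ use the value $i$ on a subinterval of length $\int_I\alpha_i$. This defines an $N$-step control $u$, and

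$$\psi=f_u-f=\sum\sigma_ig_i,\qquad\sigma_i=1_{\{u=i\}}-\alpha_i .$$

Here $\sum\sigma_i=0$ and $|\int_s^t\sigma_i|\le2\min(t-s,h)$. Integration by parts gives, a.e. in $Z$,

$$|\Psi(t)-\Psi(s)|\le\min(t-s,h)\,\rho\quad(s\le t),\qquad\rho=4\sum_i\Big(|g_i(0)|+\int_0^b|\dot g_i|\,dt\Big).$$

Thus $\|\rho\|_p\le C$ with $p=2$. In the additive case $\psi=\sum\sigma_iq_i$, and the same inequality holds with $\rho=2\sum|q_i|\in L^p(Z)$.

Let $s_l=2^{-l}b$. Since $G_s\le2^{n/2}G_{s_l}$ for $s_{l+1}\le s\le s_l$, formulas (5.1) and (5.2) give

$$|v(\tau,t)|\le C\sum_{l\ge0}\min(s_l,h)\,G_{s_l}*\rho\le C\sum_{l\ge0}\min(s_l,h)\,V_{s_l}=:V .$$

For $s\le h$ we have $\gamma_n(1/s)\le(h/s)\gamma_n(1/h)$. For $h\le s\le b$ we have $\gamma_n(1/s)\le C(h/s)^{1/2}\gamma_n(1/h)$. Summing two geometric series, we obtain from Lemma 5.3

$$\|V\|_{H^1}\le Ch\,\gamma_n(1/h)^{1/p}\le C\omega_{n,p}(N).$$

The term $h\log(2+1/h)$ is of smaller order. Lemma 5.2 and (2.2) complete the proof. ∎

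**Remark.** In the additive case, split $\rho$ into a part of small $L^p$ norm and a bounded part, and apply Lemma 5.3 to the latter with exponent $2p$. This gives $E_N=o(\omega_{n,p}(N))$ for each fixed system. So the factor $\varepsilon_N$ in Theorem 4.3(a) cannot be replaced by a constant.

## 6. Arbitrary control sets in one space dimension.

For $n\ge2$ and arbitrary $U$, Theorems 3.1 and 4.3 already match. Let now $n=1$. Then $\|G_s*|\xi|\|_\infty\le Cs^{-1/4}\|\xi\|$. By (5.1) and (5.2), we may take the constant $V=CKh^{3/4}$ in Lemma 5.2. Hence, for $0<h\le b$,

$$\|\psi\|_{L^\infty(T,H)}\le K,\quad|\psi|_w\le Kh\quad\Longrightarrow\quad\|P(f)-P(f+\psi)\|_C\le CKh^{3/4}.\tag{6.1}$$

For infinite $U$ one cannot in general achieve $|f_u-f|_w=O(1/N)$. We shall instead remove switchings in rounds, by partial colouring. This method is due to Beck [2], and Matoušek [12] iterated it in a similar way to approximate zonoids. The next lemma is Spencer's [16]. We recall its proof.

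**Lemma 6.1.** *If $v_1,\dots,v_m\in\mathbf R^d$ have Euclidean norm at most $1$, then there is $\chi\in\{-1,0,1\}^m$ with at least $m/10$ nonzero entries and $\|\sum\chi_iv_i\|_\infty\le K$, where $K$ is an absolute constant.*

PROOF: Let $\epsilon_i$ be independent uniform signs. Let $Y_l$ be the integer nearest to $K^{-1}\sum_i\epsilon_iv_{il}$, and put $s_l^2=\sum_iv_{il}^2$. Then $\mathbf E|Y_l|\le\mathbf EY_l^4\le48s_l^4/K^4$.

An integer valued variable $Y$ has entropy at most $C(\mathbf E|Y|)^{1/2}$, by comparison of $|Y|$ with a geometric variable. So for large $K$ the vector $(Y_l)$ has entropy at most $Cm/K^2\le m/10$ bits. It therefore takes some value on at least $2^{9m/10}$ sign vectors. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points, so two of these vectors differ in more than $m/10$ places. Take half their difference. ∎

Write $w_\psi$ for the solution of $\dot w+A(t)w=\psi$, $w(0)=0$.

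**Lemma 6.2.** *Assume $H(a)$ and $n=1$, and let $h>0$ be small. If $\psi_1,\dots,\psi_m$ are supported in nonoverlapping intervals of length at most $h$ and $\|\psi_i(t)\|\le1$, then there is $\chi\in\{-1,0,1\}^m$ with at least $m/10$ nonzero entries and*

$$\Big\|\sum\chi_iw_{\psi_i}\Big\|_{L^\infty(T\times Z)}\le Ch^{3/4}.$$

PROOF: For $l\ge0$ divide $T$ into $4^l$ equal intervals and $Z$ into $2^l$ equal intervals. Their products $Q=I\times I'$ are the boxes of level $l$. Let $\langle w\rangle_Q$ be the mean of $w$ on $Q$. Put $\lambda_Q(w)=\langle w\rangle_Q-\langle w\rangle_{\hat Q}$, where $\hat Q$ is the parent of $Q$, and put $\lambda_Q(w)=\langle w\rangle_Q$ at level zero.

*Square sums.* Let $w=w_\psi$ and $r=2^{-l}$. Let $\mu(t)$ be the mean of $w(t)$ against a smooth bump of integral one, scaled to $I'$. Poincaré's inequality and the equation give

$$\|w(t)-\mu(t)\|_{L^2(I')}\le Cr\|w_z(t)\|_{L^2(I')},\qquad\operatorname{osc}_I\mu\le Cr^{-2}\int_Q|w_z|+Cr^{-1}\int_Q|\psi| .$$

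Since $|Q|\asymp r^3$, it follows that

$$\int_Q|w-\langle w\rangle_Q|^2\le Cr^2\Big[\int_Q|w_z|^2+\Big(\int_I\|\psi(t)\|_{L^2(I')}dt\Big)^2\Big].$$

Sum over the boxes of one level. Minkowski's inequality and the energy estimate $\|w\|_C+\|w_z\|_{L^2(T\times Z)}\le C\|\psi\|_{L^1(T,H)}$ bound the sum by $C4^{-l}\|\psi\|^2_{L^1(T,H)}$. Since $\lambda_Q(w)^2\le|Q|^{-1}\int_Q|w-\langle w\rangle_{\hat Q}|^2$, we obtain

$$\sum_{Q\text{ of level }l}\lambda_Q(w_\psi)^2\le C\,2^l\,\|\psi\|_{L^1(T,H)}^2.\tag{6.2}$$

For $l=0$ this follows directly from the energy estimate.

*The signs.* Choose $L$ with $4^{-L}\asymp h$. To $\psi_i$ assign the vector with coordinates $2^{(L-l)/4}\lambda_Q(w_{\psi_i})$, where $Q$ runs over all boxes of levels $l\le L$. By (6.2) its squared norm is at most $Ch^22^L\le Ch^{3/2}$. Let $\chi$ be given by Lemma 6.1, and put $\psi=\sum\chi_i\psi_i$ and $w=w_\psi$. Then $|\lambda_Q(w)|\le C2^{-(L-l)/4}h^{3/4}$. Summing over ancestors gives

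$$|\langle w\rangle_Q|\le Ch^{3/4}\quad\text{for every }Q\text{ of level }L.\tag{6.3}$$

*The supremum.* Extend $w$ and $\psi$ by odd reflections in $z$, and by zero to negative times. Reflect the coefficient evenly. We use the interior boundedness and Hölder estimates for parabolic equations with measurable coefficients [10, Chapter III, §§8 and 10], rescaled from a cylinder of radius $R\le1$. They show that $w$ is bounded and that, for some $\alpha>0$ and all $\theta\le1/2$, its oscillation on a backward parabolic cylinder of radius $\theta R$ is at most

$$C\theta^\alpha\big(\|w\|_\infty+R^{3/2}\|\psi\|_{L^\infty(T,H)}\big).$$

Fix $\theta$ with $C\theta^\alpha\le1/2$. Then take $R\asymp\sqrt h$ so that each box of level $L$ lies in such a cylinder. Since $\|\psi(t)\|\le1$ a.e., (6.3) gives $\|w\|_\infty\le\frac12\|w\|_\infty+Ch^{3/4}$. ∎

**Theorem 6.3.** *If hypotheses $H(a)$, $H(g)$ hold and $n=1$, then $E_N\le CN^{-3/4}$.*

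PROOF: Fix $y\in S_c(x_0)$. We claim that if $u$ is a step control with $m$ pieces and $m$ is large, then there is a step control $u'$ with at most $0.99\,m$ pieces such that

$$\|P(f_u)-P(f_{u'})\|_C\le Cm^{-3/4}.\tag{6.4}$$

Group the pieces into consecutive pairs. At least $m/5$ pairs have total length at most $h=4b/m$, and we consider only these. In the $i$-th pair let $t_i$ be the common endpoint, $\delta_i$ the smaller of the two lengths, and $u_i^-,u_i^+$ the left and right values. Put

$$d_i(t)=g(t,y(t),u_i^-)-g(t,y(t),u_i^+),\qquad I_i=[t_i,t_i+\delta_i].$$

Apply Lemma 6.2 to the functions $1_{I_i}d_i(t_i)/(2M)$. Define $u'$ by moving each $t_i$ to $t_i+\chi_i\delta_i$. For every $i$, at least one of the two signs deletes a piece. After replacing $\chi$ by $-\chi$ if necessary, at least $m/100$ pieces are deleted.

Let $I_i'$ be the interval between $t_i$ and $t_i+\chi_i\delta_i$. Then

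$$f_{u'}-f_u=\sum\chi_i1_{I_i}d_i(t_i)+\sum\chi_i(1_{I_i'}-1_{I_i})\,d_i(t_i)+\sum\chi_i1_{I_i'}\big(d_i-d_i(t_i)\big).$$

Add the three sums to $f_u$ one at a time.

- The first changes the value of $P$ by at most $Ch^{3/4}$, by Lemma 6.2 and Lemma 5.1 with $r=0$ and $V$ constant.
- The second is bounded by $2M$ and has integral zero on each pair, so its weak norm is at most $2Mh$. By (6.1) it changes the value by at most $Ch^{3/4}$.
- The third has $L^1(T,H)$ norm at most $2kh\int_0^b(1+\|\dot y\|)\le Ch$, and (2.1) applies.

This proves (6.4).

Let $N$ be large. By Theorem 3.1 and (2.2), some step control $u$ satisfies $\|P(f_u)-y\|_C\le1/N$. Apply (6.4) repeatedly until at most $N$ pieces remain. The numbers $m$ at which it is applied exceed $N$ and decrease geometrically. Hence the errors add up to at most $CN^{-3/4}$, and (2.2) completes the proof. ∎

## 7. Example.

Consider the problem of minimizing the terminal heat content $\int_Zx(b,z)\,dz$ subject to (4.1), with $U=\{q,-q\}$. The convexified problem has value zero. Let $m_N$ be the infimum over $N$-step controls. For each $2\le p<\infty$ we construct one $q\in L^p(Z)$ such that, for *all* large $N$,

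$$c\,(\log N)^{-2n-4}\,\omega_{n,p}(N)\le m_N\le C\,\omega_{n,p}(N).\tag{7.1}$$

The upper bound is Theorem 5.4. For the lower bound and for large $i$, let $q_i$ be given by Lemma 4.1 for the unit cube, the time interval $[0,1]$ and $2^i$ pieces. Choose disjoint cubes $D_i=z_i+\ell_i(0,1)^n\subset Z$ with $\ell_i=c\,i^{-2}\le\sqrt b$. Put $q(z)=q_i((z-z_i)/\ell_i)$ on $D_i$ and $q=0$ elsewhere. Then $\|q\|_p^p=\sum\ell_i^n<\infty$.

Let $2^{i-1}<N\le2^i$, and let $x$ be generated by an $N$-step control. Lemma 4.1 applies to

$$\ell_i^{-2}\,x(b-\ell_i^2+\ell_i^2t,\ z_i+\ell_iz)$$

and gives $\int_{D_i}x(b)\ge c\,\ell_i^{\,n+2}\omega_{n,p}(2^i)$. This proves (7.1).

Take $p=2$. The number of switchings needed to come within $\varepsilon$ of the relaxed value is then $\varepsilon^{-4/3+o(1)}$ if $n=1$, and $\varepsilon^{-2+o(1)}$ if $n\ge2$. Without the obstacle, alternating $q$ and $-q$ on $N$ equal intervals gives $\|x\|_C\le2b\|q\|/N$, by the spectral theorem. So in this example the loss of the order $1/N$ is caused by the multivalued term.
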